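# A Short Proof of the Implicit Bias of Linear Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawrence, Georgiev, Dienes and Kiani showed that, under standard convergence assumptions, gradient descent on an $L$-layer linear group convolutional network (G-CNN) selects a stationary point of the $2/L$-Schatten norm in Fourier space, subject to margin constraints. Their proof imports a theorem on homogeneous parametrizations and computes the subdifferential of the Schatten quasi-norm. We give a short, self-contained proof that needs neither. Its tools are Farkas' lemma, the spectral theorem and the AM–GM inequality. It covers all finite groups and the band-limited setting. It also dispenses with generic data, generic initialization, bounded step sizes and directional convergence of the gradients, and it strengthens stationarity to a global inequality with an explicit constant.

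## 1. Introduction

An overparameterized classifier can fit its training set in many ways, and the one that gradient descent finds depends on the architecture. Linear networks allow this dependence to be stated exactly. A directly parametrized linear classifier tends to the Euclidean max-margin direction (Soudry et al., 2018). A linear convolutional network of depth $L$ is instead governed by the $\ell_{2/L}$ quasi-norm of its Fourier coefficients (Gunasekar et al., 2018). Lawrence et al. (2022) extended the latter result to every finite group, where Fourier coefficients are matrices and the penalty falls on their singular values.

**Our Contributions:** We give a simpler proof of the main theorem of Lawrence et al. This is their Theorem 5.4, stated in full as their Theorem A.5 and extended to band-limited networks as their Theorem A.11. We use none of their lemmas and no earlier result on implicit bias or on subdifferentials of spectral functions.

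**Theorem 1 (main result; informal).** *Train a full-width linear G-CNN with $L>2$ layers by gradient descent on the exponential loss. Suppose that the loss tends to zero and the weights converge in direction to a network with positive margin. Then the limiting predictor is a positive multiple of a first-order stationary point of*

$$\min_{\beta}\ \|\widehat\beta\|^{(S)}_{2/L}\quad\text{s.t.}\quad y_n\langle x_n,\beta\rangle\ge 1\ \text{ for all } n. \tag{1}$$

*The same holds for $L=2$ under the additional assumption that Lawrence et al. make in that case.*

**New Technical Ingredients:** Two short arguments replace the two substantial parts of the original proof. For the dynamics, we follow one linear functional of the weights. If the KKT multipliers did not exist, some functional would be eventually nondecreasing and yet tend to $-\infty$. For the penalty, we never differentiate singular values. We substitute a Hermitian matrix into a one-variable inequality and sum over an eigenbasis. Rank-deficient matrices and repeated singular values need no separate matrix argument.

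Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 states the results and outlines the argument, and Section 6 discusses its limits. Appendix A contains the complete proof.

## 2. Related Work

The closest work is Lawrence et al. (2022), and we know of no other proof of their theorem. We keep their plan of passing from KKT conditions for the weights to KKT conditions for the predictor. The identities (7) below also appear in their proof. We derive them from balancedness of consecutive layers, in the manner of Arora et al. (2018). Yun et al. (2021) analyze gradient flow on a class of networks that includes abelian G-CNNs. Chen and Zhu (2023) study invariant steerable networks, whose bias is different.

Lawrence et al. obtain the KKT conditions for the weights from Theorem 4 of Gunasekar et al. (2018). That theorem is the origin of the hypotheses we remove. Nacson et al. (2019) and Lyu and Li (2020) prove related results for general homogeneous models. Lyu and Li do not assume directional convergence, but they restrict the step sizes. Like these works, we use the observation of Soudry et al. (2018) that the exponential loss suppresses the points that are not support vectors.

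The subdifferentials of functions of singular values were determined by Lewis and Sendov (2005); see Giampouras et al. (2020) for Schatten quasi-norms. Drusvyatskiy and Kempton (2015) simplified this theory using proximal subgradients, Moreau envelopes and the von Neumann–Theobald inequality. The qualitative content of our Lemma A.3 follows from that theory, but its direct proof takes one paragraph. The two devices in that proof are classical. They are the Jordan–Wielandt dilation (see Bhatia, 1997) and the passage from scalar to trace inequalities that underlies the generalized Klein inequality (see Petz, 1994).

## 3. Notation

We regard $\mathbb C^{d\times d}$ as a real Euclidean space with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(AB^\dagger)$ and norm $\|A\|$. Tuples of matrices carry the sum of these inner products. Throughout, $L\ge2$ and $p=2/L$. In terms of the singular values $\sigma_i(A)$, put

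$$R(A)=\sum_i\sigma_i(A)^p,\qquad \|A\|_p^{(S)}=R(A)^{1/p},\qquad \|A\|^{(S)}_\infty=\max_i\sigma_i(A).$$

Functions of a Hermitian matrix, such as $|Y|^p$, act on its eigenvalues, and $\succeq$ is the semidefinite order. The *dilation* of $A$ is the Hermitian matrix

$$\mathcal D(A)=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}.$$

It is real-linear in $A$ and has eigenvalues $\pm\sigma_i(A)$. It satisfies

$$\operatorname{tr}|\mathcal D(A)|^p=2R(A),\qquad \operatorname{tr}\big(\mathcal D(A)\mathcal D(B)\big)=2\langle A,B\rangle. \tag{2}$$

## 4. Background in Group Theory and Group-Equivariant CNNs

Let $G$ be a finite group. Functions $f,g:G\to\mathbb R$ have inner product $\langle f,g\rangle=\sum_uf(u)g(u)$ and cross-correlation $(f\star g)(u)=\sum_v f(uv)g(v)$. A linear G-CNN with real filters $w_1,\dots,w_L$ computes

$$\operatorname{NN}(x)=\big\langle(\cdots(x\star w_1)\cdots)\star w_{L-1},\,w_L\big\rangle=:\langle x,\beta\rangle .$$

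Let $\pi=\bigoplus_\rho\rho^{\oplus d_\rho}$, where $\rho$ runs over the inequivalent unitary irreducible representations (irreps) of $G$ and $d_\rho$ is the dimension of $\rho$. The matrix Fourier transform is $\widehat f=\sum_uf(u)\pi(u)$. Since $\pi$ is equivalent to the regular representation, $\operatorname{tr}\pi(u)$ equals $|G|$ at the identity and $0$ elsewhere. Together with $\pi(u)\pi(v)^\dagger=\pi(uv^{-1})$, this gives

$$\widehat{f\star g}=\widehat f\,\widehat g^{\,\dagger},\qquad\langle\widehat f,\widehat g\rangle=|G|\langle f,g\rangle,\qquad\text{and hence}\qquad\widehat\beta=\widehat w_L\cdots\widehat w_1. \tag{3}$$

The image of the transform is the real span $\mathcal A_G$ of the matrices $\pi(u)$. It is closed under products and adjoints.

## 5. Main Results

Let $\mathcal A\subseteq\mathbb C^{d\times d}$ be any real subspace closed under products and adjoints, and let $X_1,\dots,X_N\in\mathcal A$. For $W=(W_1,\dots,W_L)\in\mathcal A^L$, define

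$$\mathcal P(W)=W_L\cdots W_1,\qquad q_n(W)=\langle X_n,\mathcal P(W)\rangle,\qquad\mathcal L(W)=\sum_ne^{-q_n(W)}.$$

Gradient descent on $\mathcal A^L$ is the iteration $W^{(t+1)}=W^{(t)}-\eta_t\nabla\mathcal L(W^{(t)})$, with arbitrary step sizes $\eta_t\ge0$. We compare its limit with the problem

$$\min_{B\in\mathcal A}\ \|B\|_p^{(S)}\quad\text{s.t.}\quad\langle X_n,B\rangle\ge1\ \text{ for all }n. \tag{4}$$

A G-CNN with data $(x_n,y_n)$ is the case $\mathcal A=\mathcal A_G$, $W_\ell=\widehat w_\ell$ and $X_n=y_n\widehat x_n/|G|$. Indeed, (3) gives $q_n(W)=y_n\operatorname{NN}(x_n)$ and identifies (4) with (1). The transform multiplies inner products by $|G|$, so gradient descent on the filters becomes gradient descent on $\mathcal A_G^L$ with step sizes multiplied by $|G|$.

**Definition 5.1.** A feasible point $B$ of (4) is *first-order stationary* if there are numbers $\lambda_n\ge0$, vanishing whenever $\langle X_n,B\rangle>1$, such that

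$$\|B+E\|_p^{(S)}\ge\|B\|_p^{(S)}+\Big\langle\sum_n\lambda_nX_n,\,E\Big\rangle-o(\|E\|)\quad\text{as }E\to0.$$

Thus $\sum_n\lambda_nX_n$ is a Fréchet subgradient. It is then also a limiting subgradient and a Clarke subgradient (Rockafellar and Wets, 1998, Chapter 8), so this is the strongest of the three notions. Remark 5.4 compares it with the formulation of Lawrence et al.

### 5.1 Abelian

For abelian $G$, all Fourier matrices are diagonal and $R$ is a sum of terms $|s|^p$. The following bound on one such term, for real $s$, is all we need to know about the penalty, even when $G$ is not abelian.

Given $M\ge0$, put

$$C=(1-p)M^{(2-p)/(1-p)}\ \text{ if }p<1,\qquad C=0\ \text{ if }p=1.$$

**Lemma 5.2 (scalar inequality).** *Let $b,z\in\mathbb R$ satisfy $zb=|b|^p$ and $|z|\le M$. If $p=1$, assume $M\le1$. Then*

$$|s|^p\ge|b|^p+pz(s-b)-C(s-b)^2\qquad\text{for all }s\in\mathbb R.$$

### 5.2 Non-Abelian

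**Theorem 5.3.** *Suppose that $\mathcal L(W^{(t)})\to0$ and that $W^{(t)}/\|W^{(t)}\|$ converges to a point $\overline W$ with positive margin, that is, $\min_nq_n(\overline W)>0$. Let $W^\infty$ be the positive multiple of $\overline W$ with $\min_nq_n(W^\infty)=1$, and let $B=\mathcal P(W^\infty)$.*

*(a) There are multipliers $\alpha_n\ge0$, vanishing whenever $q_n(W^\infty)>1$, such that*

$$W^\infty=\sum_n\alpha_n\nabla q_n(W^\infty). \tag{5}$$

*(b) Take any such multipliers, and set $Z=\sum_n\alpha_nX_n$ and $M=\|Z\|_\infty^{(S)}$. If $L=2$, assume $M\le1$. Then*

$$R(B+E)\ge R(B)+p\langle Z,E\rangle-C\|E\|^2\qquad\text{for all }E\in\mathbb C^{d\times d}. \tag{6}$$

*Moreover, $B$ is a first-order stationary point of (4), and the predictors $\mathcal P(W^{(t)})$ converge in direction to $B$.*

With $\mathcal A=\mathcal A_G$, this gives Theorems 5.4 and A.5 of Lawrence et al. for every finite group. The condition $M\le1$ for $L=2$ is their Assumption A.7. The proof has three steps.

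1. A separating hyperplane yields the multipliers in (5) (Lemma A.1).
2. Equation (5) forces consecutive layers to be balanced, which gives (Lemma A.2)
$$ZB^\dagger=(BB^\dagger)^{p/2},\qquad B^\dagger Z=(B^\dagger B)^{p/2}. \tag{7}$$
3. By (7), the dilations of $Z$ and $B$ commute. Summing Lemma 5.2 over a common eigenbasis gives (6) (Lemma A.3).

**Remark 5.4.** Lawrence et al. introduce subgradients through Clarke's formula, as convex combinations of limits of gradients. That formula is meant for Lipschitz functions and cannot be read literally for $p<1$, since the derivatives of $|s|^p$ have no finite limit points at $0$. The condition they verify is membership in the set given in their Lemma A.9, which is defined by (7) up to a positive scaling of $Z$. Steps 1 and 2 therefore already prove their conclusion in that form. Step 3 proves stationarity in the standard sense. For $p=1$ the norm is convex and all the definitions agree.

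**Remark 5.5.** If $B'$ is feasible, then $\langle Z,B'-B\rangle=\sum_n\alpha_n(\langle X_n,B'\rangle-1)\ge0$. By (6), $B$ is a *global* minimizer of $R(B')+C\|B'-B\|^2$ over the feasible set.

**Infinite groups:** In the band-limited model of Lawrence et al., one fixes a finite set $\Lambda$ of irreps of a compact Lie group. Inputs and filters lie in

$$\mathcal A_\Lambda=\Big\{\bigoplus_{\rho\in\Lambda}A_\rho^{\oplus d_\rho}:A_\rho\in\mathbb R^{d_\rho\times d_\rho}\Big\}.$$

The output is $\langle\widehat x,\widehat w_L\cdots\widehat w_1\rangle$, and gradients are taken in Fourier space for the trace inner product.

**Corollary 5.6.** *Theorem 5.3 applies to band-limited G-CNNs, with $\mathcal A=\mathcal A_\Lambda$ and $X_n=y_n\widehat x_n$.*

This holds because $\mathcal A_\Lambda$ is closed under products and adjoints.

## 6. Discussion

The group enters the proof only by supplying a space of matrices closed under products and adjoints. The loss enters only in Step 1. We note three limits of the result.

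- **Convergence:** As in the original theorem, convergence of the loss and of the direction of the weights is assumed. Lawrence et al. also quote a separate abelian statement (their Theorem 5.3) from the gradient-flow analysis of Yun et al. (2021), under a condition on the initialization. We do not reprove that analysis.
- **Two layers:** We keep the assumption $M\le1$ for $L=2$. It is used only for the inequality $|s|\ge zs$ in Lemma 5.2.
- **Bounded-width filters:** Filters with restricted support do not usually form an algebra, so Step 2 does not apply to them.

## A. Proofs

### A.1 Abelian

*Proof of Lemma 5.2.* For $p=1$ the claim reads $|s|\ge zs$, which holds since $|z|\le1$.

Let $p<1$ and $k=|z|^{(2-p)/(1-p)}$. As $(1-p)k\le C$, it suffices to prove the claim with $(1-p)k$ in place of $C$. The AM–GM inequality for $|s|^p$ and $ks^2$, with weights $\frac1{2-p}$ and $\frac{1-p}{2-p}$, gives

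$$|s|^p\ge(2-p)|zs|-(1-p)ks^2 .$$

If $b=0$, the claim follows from $(2-p)|zs|\ge pzs$. If $b\ne0$, then $k=|b|^{p-2}$, so $kb=z$ and $kb^2=zb=|b|^p$. The claim then follows from the expansion

$$|b|^p+pz(s-b)-(1-p)k(s-b)^2=(2-p)zs-(1-p)ks^2.\qquad\blacksquare$$

### A.2 Non-Abelian

We use the notation and hypotheses of Theorem 5.3.

**Lemma A.1 (multipliers).** *The point $W^\infty$ is a nonnegative combination of the vectors $\nabla q_n(W^\infty)$ with $n\in J:=\{n:q_n(W^\infty)=1\}$.*

*Proof.* Put $r_t=\|W^{(t)}\|/\|W^\infty\|$. The loss is bounded away from zero on bounded sets, so $r_t\to\infty$. By hypothesis, $U^{(t)}:=W^{(t)}/r_t\to W^\infty$.

Suppose the claim fails. By Farkas' lemma there is $H\in\mathcal A^L$ with

$$\langle H,W^\infty\rangle<0,\qquad\langle H,\nabla q_n(W^\infty)\rangle\ge0\quad(n\in J).$$

Each $q_n$ is a homogeneous polynomial of degree $L$, so $\langle W^\infty,\nabla q_n(W^\infty)\rangle=L$ for $n\in J$. Adding a small positive multiple of $W^\infty$ to $H$ therefore makes all these inequalities strict.

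Fix $m\in J$. The update rule and homogeneity give

$$\langle H,W^{(t+1)}-W^{(t)}\rangle=\eta_t\,r_t^{L-1}e^{-q_m(W^{(t)})}\sum_ne^{-r_t^L\left[q_n(U^{(t)})-q_m(U^{(t)})\right]}\,\langle H,\nabla q_n(U^{(t)})\rangle .$$

In the sum, the term $n=m$ has a positive limit, and the other terms with $n\in J$ are eventually positive. The terms with $n\notin J$ tend to zero, because the square bracket has a positive limit and $r_t\to\infty$. Hence $\langle H,W^{(t)}\rangle$ is eventually nondecreasing. But $\langle H,W^{(t)}\rangle=r_t\langle H,U^{(t)}\rangle\to-\infty$, a contradiction. $\blacksquare$

**Lemma A.2 (balancedness).** *Equation (5) implies (7).*

*Proof.* Write $W^\infty=(W_1,\dots,W_L)$. We have $\sum_n\alpha_nq_n=\langle Z,\mathcal P(\cdot)\rangle$, and cyclicity of the trace gives

$$\langle Z,W_L\cdots W_1\rangle=\langle W_{\ell+1}^\dagger\cdots W_L^\dagger\,Z\,W_1^\dagger\cdots W_{\ell-1}^\dagger,\ W_\ell\rangle,$$

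with empty products omitted. The first argument on the right lies in $\mathcal A$, so it is the gradient with respect to $W_\ell$. Thus (5) says that

$$W_\ell=W_{\ell+1}^\dagger\cdots W_L^\dagger\,Z\,W_1^\dagger\cdots W_{\ell-1}^\dagger\qquad(1\le\ell\le L).$$

Multiplying the $\ell$-th equation by $W_\ell^\dagger$ on the right or on the left, and comparing the results, we obtain

$$W_1^\dagger W_1=B^\dagger Z,\qquad W_\ell W_\ell^\dagger=W_{\ell+1}^\dagger W_{\ell+1}\quad(\ell<L),\qquad W_LW_L^\dagger=ZB^\dagger .$$

The middle relation gives $W_{\ell+1}(W_\ell W_\ell^\dagger)^\ell W_{\ell+1}^\dagger=(W_{\ell+1}W_{\ell+1}^\dagger)^{\ell+1}$. Applying this for $\ell=1,\dots,L-1$ yields $BB^\dagger=(W_LW_L^\dagger)^L$. The reversed tuple $(W_L^\dagger,\dots,W_1^\dagger)$ satisfies the same middle relation, so also $B^\dagger B=(W_1^\dagger W_1)^L$. Taking positive semidefinite $L$-th roots proves (7), since $1/L=p/2$. $\blacksquare$

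**Lemma A.3 (matrix inequality).** *The identities (7) imply (6).*

*Proof.* By (7), taking the adjoint of its second identity,

$$\mathcal D(Z)\mathcal D(B)=\begin{pmatrix}ZB^\dagger&0\\0&Z^\dagger B\end{pmatrix}=|\mathcal D(B)|^p .$$

Two Hermitian matrices with a Hermitian product commute. So there is an orthonormal basis $e_1,\dots,e_{2d}$ with $\mathcal D(B)e_i=b_ie_i$ and $\mathcal D(Z)e_i=z_ie_i$. These eigenvalues are real and satisfy $z_ib_i=|b_i|^p$ and $|z_i|\le M$.

Let $Y=\mathcal D(B+E)$ and fix $i$. Lemma 5.2 for the pair $(b_i,z_i)$ holds at every eigenvalue $s$ of $Y$, so

$$|Y|^p\succeq|b_i|^pI+pz_i(Y-b_iI)-C(Y-b_iI)^2 .$$

Since $(Y-b_iI)e_i=\mathcal D(E)e_i$, evaluating both quadratic forms at $e_i$ gives

$$e_i^\dagger|Y|^pe_i\ge|b_i|^p+p\,e_i^\dagger\mathcal D(Z)\mathcal D(E)e_i-C\,e_i^\dagger\mathcal D(E)^2e_i .$$

Summing over $i$, applying (2) and dividing by $2$ gives (6). $\blacksquare$

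*Proof of Theorem 5.3.* Lemma A.1 is part (a), and Lemmas A.2 and A.3 give (6).

The matrix $B$ is feasible because $\langle X_n,B\rangle=q_n(W^\infty)\ge1$. In particular $B\ne0$, so $\mathcal P(W^{(t)})=r_t^L\mathcal P(U^{(t)})$ converges in direction to $B$.

Let $c=R(B)^{1/p-1}>0$. The convex function $r\mapsto r^{1/p}$ on $[0,\infty)$ lies above its tangent at $R(B)$. Combining this with (6), we get

$$\|B+E\|_p^{(S)}-\|B\|_p^{(S)}\ge\frac cp\big(R(B+E)-R(B)\big)\ge\langle cZ,E\rangle-\frac{cC}p\|E\|^2 .$$

Hence $B$ satisfies Definition 5.1 with $\lambda_n=c\,\alpha_n$. $\blacksquare$
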